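\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}_{d,n}}

\title{A Short Proof of the Universal Approximability and\\ Complexity Bounds of Quantized ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized neural networks draw their weights from a small finite set. Ding, Liu, Xiong and Shi proved that quantized ReLU networks of fixed structure approximate every function in the unit ball of $W^{n,\infty}([0,1]^d)$, and bounded the depth, the number of weights and the memory needed for an error $\epsilon$. We give a short, self-contained proof of their theorem. Each local Taylor polynomial is lowered by its remainder bound, and the network takes the maximum of the results. No partition of unity or other localization device is needed. The proof uses only the weights $\pm\frac12$ and gives depth $\bigO(\log(1/\epsilon))$ with $\bigO(\epsilon^{-d/n}\log(1/\epsilon))$ weights, which implies the original bounds for every bit-width. A variant needs only $\bigO(\epsilon^{-d/n})$ bits, which is the optimal order.
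\end{abstract}

\section{Introduction}
\label{sec:intro}

Restricting the weights of a neural network to a few values saves memory and often costs little accuracy. \citet{ding2019} gave a theoretical reason for this. Their main theorem (Theorem~1 there) concerns functions on $[0,1]^d$ whose weak derivatives up to order $n$ are bounded by $1$. It says that, with $\lambda\ge2$ suitably chosen weight values, a single ReLU network structure approximates all these functions within $\epsilon$, using
\begin{equation}
\label{eq:ding}
\text{depth } \bigO\Big(\lambda\log^{\frac1{\lambda-1}}(1/\epsilon)+\log(1/\epsilon)\Big)
\quad\text{and}\quad
\bigO\Big(\lambda\log^{\frac1{\lambda-1}+1}(1/\epsilon)\,\epsilon^{-d/n}\Big)\text{ weights}
\end{equation}
of $\log\lambda$ bits each. Their proof glues Taylor polynomials together by a partition of unity. It then rebuilds each component from quantized weights, by means of a numeral system adapted to $\lambda$ and $\epsilon$. This suggests two questions:
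\begin{itemize}
\item Does the network have to localize the Taylor polynomials at all?
\item Does the construction have to depend on $\lambda$?
\end{itemize}

The answer to both is no. The idea is to make the error one-sided. A Taylor polynomial of $f$ minus its remainder bound lies below $f$ on the whole cube, and it is close to $f$ near its center. The maximum of these functions over a grid of centers is therefore close to $f$ everywhere. A distant center does no harm, so it never has to be switched off. Moreover, ReLU networks compute maxima exactly, and errors do not add up under a maximum. It remains only to evaluate one formula of bounded length at each grid point.

The contributions of this paper are the following.
\begin{itemize}
\item We prove the theorem of \citet{ding2019} at full strength, without the factor $\lambda\log^{\frac1{\lambda-1}}(1/\epsilon)$ (Theorem~\ref{T1}). The only outside result used is Taylor's theorem.
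\item As supplements, we transfer the result to linear quantization (Theorem~\ref{T2}) and remove the remaining logarithm from the number of weights (Theorem~\ref{T3}). Neither is used in the proof of Theorem~\ref{T1}.
\end{itemize}

Section~\ref{sec:related} describes earlier work and Section~\ref{sec:models} sets up the model. Sections~\ref{sec:models} and~\ref{sec:independent} contain the whole proof of the main theorem. Section~\ref{sec:multi} states the sharper bound, and Section~\ref{sec:discussion} compares proofs and bounds. The two supplements are proved in the appendix.

\section{Related Works}
\label{sec:related}

\textbf{Quantized Neural Networks:}
Besides \citet{ding2019}, the closest work is \citet{bek2021}. It obtains $\bigO(\epsilon^{-d/n}\log(1/\epsilon))$ nonzero parameters from the set $\{0,\pm\frac12,\pm1,2\}$ by modifying and invoking the partition-of-unity construction of \citet{sh2020}. The order in Theorem~\ref{T1} is thus already known for a finite set of weights, and our contribution there is the proof. \citet{gunturk2021} use the weights $\pm\frac12$, Bernstein polynomials and noise shaping, and need $\bigO(\epsilon^{-2d/n}\log(1/\epsilon))$ parameters for approximation away from the boundary. \citet{ou2024} trade precision for depth and attain optimal memory for Lipschitz functions on $[0,1]$.

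\textbf{Universal Approximability and Complexity Bounds:}
For real weights, the bound $\bigO(\epsilon^{-d/n}\log(1/\epsilon))$ is due to \citet{yarotsky2017}. Our multiplier is his sawtooth construction, rescaled in the manner of \citet{sh2020} and verified here by an invariant. Duplicating units to make up for the weight $\frac12$ and expanding coefficients in binary both appear in \citet{ding2019}. Translating circuits into networks is also a familiar device; see \citet{kratsios2026}. Theorem~\ref{T3} uses the observation of \citet{kt1959} that a rounded Taylor polynomial determines a neighboring one up to $\bigO(1)$ bits. This kind of redundancy is combined with bit extraction by \citet{yz2020} and by \citet{nagler2026}, who obtains entropy-optimal rates with bounded real weights.

\textbf{Approximation by Maxima:}
For $n=1$, our maximum is the extension formula of \citet{mcshane1934}, and formulas of this type have been implemented by ReLU networks \citep[see][]{pz2024}. For $n=2$, it is a variant of the representation of a semiconvex function as a supremum of paraboloids, which \citet{park2026} use for networks. One-sided Taylor bounds of higher order are common in optimization \citep{nesterov2021}. We do not know of an earlier use of their maximum to prove network approximation rates for general $n$.

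\section{Models and Assumptions}
\label{sec:models}

We use the model of \citet{ding2019}. A ReLU network is arranged in layers and has no skip connections. A hidden unit applies $\sigma(z)=\max(0,z)$ to a weighted sum of some units of the preceding layer, possibly with a bias. The output unit does the same without $\sigma$. Biases are counted as weights and are quantized too. The \emph{structure} of a network specifies which units, connections and biases are present. Nonlinear quantization allows up to $\lambda$ freely chosen weight values, while linear quantization prescribes the values $\{-1,\frac1\lambda,\dots,\frac{\lambda-1}\lambda\}$. Memory is the number of bits needed to record the weights.

Implied constants depend only on $d$ and $n$, and logarithms are to base $2$. We take $0<\epsilon\le\frac12$, since the network for $\epsilon=\frac12$ serves for every larger error.

Let $\F$ be the set of $f\in W^{n,\infty}([0,1]^d)$ with $\|D^\alpha f\|_\infty\le1$ for all $|\alpha|\le n$. The derivatives of order less than $n$ of such a function are Lipschitz continuous, and Taylor's theorem gives
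\begin{equation}
\label{eq:taylor}
\Big|f(x)-\sum_{|\alpha|<n}\frac{D^\alpha f(y)}{\alpha!}(x-y)^\alpha\Big|\le\sum_{|\alpha|=n}|(x-y)^\alpha|
\qquad\text{for all }x,y\in[0,1]^d.
\end{equation}
(For smooth $f$, use the Lagrange remainder. The general case follows by mollification for interior $x,y$, and then by continuity.) We write $M=\binom{n+d}{d}$ for the number of multi-indices with $|\alpha|\le n$.

\section{Function-independent Structure}
\label{sec:independent}

We first list some operations that the weights $\pm\frac12$ perform exactly. From them we obtain products in Section~\ref{sec:mult}, constants in Section~\ref{sec:weights}, and the theorem in Section~\ref{sec:general}.

A \emph{circuit} consists of layers of real-valued nodes. The first layer holds $0,x_1,\dots,x_d$, and the last holds the output. Every node after the first layer computes one of
\begin{equation}
\label{eq:ops}
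u,\qquad u\pm v,\qquad u/2,\qquad |u|,\qquad u\pm\tfrac12
\end{equation}
from distinct nodes $u,v$ of the preceding layer. We call the choices of $\pm$ the \emph{signs} of the circuit. A \emph{routine of length $\ell$} is a sequence of $\ell$ such operations that keeps $\bigO(1)$ numbers in memory at any time. Copying the unchanged numbers from layer to layer makes it a circuit with depth $\ell$ and $\bigO(\ell)$ nodes.

\begin{proposition}
\label{P1}
A circuit with depth $L$ and $S$ nodes is computed exactly on $[0,1]^d$ by a ReLU network with weights $\pm\frac12$, such that
(i) the depth is $L+\bigO(1)$;
(ii) there are $\bigO(S)$ weights;
(iii) the structure does not depend on the signs of the circuit.
\end{proposition}

\begin{proof}
Store each node value $z$ in four units, two equal to $\sigma(z)$ and two equal to $\sigma(-z)$. By a combination we mean a linear combination with coefficients $\pm\frac12$. Since $z=\sigma(z)-\sigma(-z)$ and $|z|=\sigma(z)+\sigma(-z)$, each of $\pm z$ and $\pm|z|$ is a combination of the four units, and $\pm z/2$ is a combination of two of them. So if $w$ is a node of the next layer, then $w$ and $-w$ are combinations of at most eight units, possibly with a bias $\pm\frac12$. Applying $\sigma$ stores $w$.

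To start, use a layer with four copies of each $\sigma(x_i/2)=x_i/2$, of which $\pm x_i$ and $0$ are combinations. To finish, let the output unit read the last node. Changing a sign of the circuit changes only signs of weights.
\end{proof}

\subsection{Approximation of multiplication}
\label{sec:mult}

\begin{proposition}
\label{P2}
For each integer $t\ge1$, a routine of length $\bigO(t)$ computes a function $\times'$ on $[-1,1]^2$ such that
(i) $|\times'(u,v)|\le1$;
(ii) $|\times'(u,v)-uv|\le4^{-t}$.
\end{proposition}

\begin{proof}
Given $u\in[-1,1]$, start from $(s,a,h)=(1,u,1)$ and repeat $t$ times
\[
(s,\;a,\;h)\ \leftarrow\ \big(s+|a|-h,\;\;|a|/2-h/4,\;\;h/4\big).
\]
This preserves $|a|\le h$, so $s$ never increases. It also preserves the identity $s-u^2=h-a^2/h$, because both sides change by $|a|-h$. Hence the final value $q(u)$ of $s$ lies in $[0,1]$ and satisfies $0\le q(u)-u^2\le4^{-t}$. Take $\times'(u,v)=q\big(\frac{u+v}2\big)-q\big(\frac{u-v}2\big)$.
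\end{proof}

\subsection{Approximation of constants}
\label{sec:weights}

\begin{proposition}
\label{P3}
For each integer $t\ge1$, there is a routine of length $\bigO(t)$ whose signs can be chosen so that it outputs
(i) any given odd multiple of $2^{-t}$ in $[-1,1]$; and hence
(ii) a number in $[-1,1]$ within $2^{-t}$ of any given $w\in[-1,1]$.
\end{proposition}

\begin{proof}
Start from $z=0$ and repeat $z\leftarrow z/2\pm\frac12$ a total of $t$ times. The possible results $\sum_{j=1}^t\pm2^{-j}$ are exactly the odd multiples of $2^{-t}$ in $[-1,1]$.
\end{proof}

\subsection{Approximation of general functions}
\label{sec:general}

\begin{theorem}
\label{T1}
There is a ReLU network structure, depending only on $d$, $n$ and $\epsilon$, on which every $f\in\F$ is approximated uniformly within $\epsilon$ by some choice of weights from $\{-\frac12,\frac12\}$. It has
(i) depth $\bigO(\log(1/\epsilon))$;
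(ii) $\bigO(\epsilon^{-d/n}\log(1/\epsilon))$ weights;
(iii) a memory size of $\bigO(\epsilon^{-d/n}\log(1/\epsilon))$ bits.
\end{theorem}

\begin{proof}
Let $J$ be the least positive integer with $(n+2)M2^{-nJ}\le\epsilon$, and put $t=nJ$ and $\delta=2^{-t}$. Let $G$ be the set of points of $[0,1]^d$ whose coordinates are odd multiples of $2^{-J}$. Then $t=\bigO(\log(1/\epsilon))$ and $|G|=2^{(J-1)d}=\bigO(\epsilon^{-d/n})$.

For $y\in G$, define the lowered Taylor polynomial
\begin{equation}
\label{eq:g}
g_y(x)=\sum_{|\alpha|<n}\frac{D^\alpha f(y)}{\alpha!}(x-y)^\alpha-\sum_{|\alpha|=n}|(x-y)^\alpha|.
\end{equation}
By (\ref{eq:taylor}), we have $g_y\le f$ on the whole cube, and $g_y(x)\ge f(x)-2M\delta$ whenever $\|x-y\|_\infty\le2^{-J}$. Every $x$ is this close to some $y\in G$. Therefore
\begin{equation}
\label{eq:envelope}
0\le f-\max_{y\in G}g_y\le2M\delta\qquad\text{on }[0,1]^d.
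\end{equation}

Next we evaluate one $g_y$. Proposition~\ref{P3} produces the coordinates of $y$ exactly (with $J$ in place of $t$), and it produces each coefficient $D^\alpha f(y)/\alpha!\in[-1,1]$ within $\delta$. In particular, the numbers $x_i-y_i$ and $|x_i-y_i|$ are computed exactly. Each of the $M$ summands in (\ref{eq:g}) is thus a product of at most $n$ numbers in $[-1,1]$, of which only the first can be inexact. Multiply them from left to right with $\times'$. By Proposition~\ref{P2}, the partial products stay in $[-1,1]$, and each multiplication adds at most $\delta$ to the error, since
\[
|\times'(u',v)-uv|\le\delta+|u'-u|\qquad\text{for }u,u',v\in[-1,1].
\]
Adding and subtracting these products gives a routine of length $\bigO(t)$ whose output $g'_y$ satisfies $|g'_y-g_y|\le nM\delta$. Only its signs depend on $f$ and $y$.

Run these $|G|$ routines in parallel. Take the maximum of their outputs along a complete binary tree of height $(J-1)d$, using $\max(u,v)=(u+v+|u-v|)/2$. The resulting circuit has depth $\bigO(t)$ and $\bigO(t|G|)$ nodes, and by (\ref{eq:envelope}),
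\[
\Big|f-\max_{y\in G}g'_y\Big|\le2M\delta+\max_{y\in G}|g_y-g'_y|\le(n+2)M\delta\le\epsilon .
\]
Proposition~\ref{P1} turns the circuit into the required network. Each weight takes one bit.
\end{proof}

Two weight values are available for every $\lambda\ge2$, and $\lambda\log^{\frac1{\lambda-1}}(1/\epsilon)\ge1$. So Theorem~\ref{T1} implies the bounds (\ref{eq:ding}) and the accompanying memory bound, with constants independent of $\lambda$. This completes the proof of the main theorem of \citet{ding2019}.

Their theorem on linear quantization (Theorem~2 there) follows from the next statement. It is proved in Appendix~\ref{app:linear} by converting the network just built.

\begin{theorem}
\label{T2}
For every $\lambda\ge2$, Theorem~\ref{T1} also holds with weights from $\{-1,\frac1\lambda,\dots,\frac{\lambda-1}\lambda\}$. At most three of these values are used, and the constants do not depend on $\lambda$.
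\end{theorem}

\section{Multiscale Structure}
\label{sec:multi}

The logarithm in Theorem~\ref{T1}(ii) arises because every grid point computes its polynomial from scratch. The points can instead share this work along the tree of dyadic cubes. After rescaling and rounding, the passage from a cube to one of its children is a linear map with bounded integer entries, and so it costs $\bigO(1)$ weights. Appendix~\ref{app:multi} proves the resulting bound.

\begin{theorem}
\label{T3}
In Theorems~\ref{T1} and~\ref{T2}, the structure can be chosen, still independently of $f$, to have
(i) depth $\bigO(\log(1/\epsilon))$;
(ii) $\bigO(\epsilon^{-d/n})$ weights;
(iii) a memory size of $\bigO(\epsilon^{-d/n})$ bits.
\end{theorem}

The case $d=n=1$ gives the bounds that \citet[Theorems~3 and~4]{ding2019} obtain with a function-dependent structure.

\section{Discussion}
\label{sec:discussion}

\textbf{Comparison with Earlier Proofs:}
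The proofs of \citet{ding2019} and \citet{bek2021}, like the unquantized ones that they adapt, approximate $f$ by a sum $\sum_y\psi_yP_y$ of Taylor polynomials $P_y$ times bump functions $\psi_y$. They have to construct steep one-dimensional bumps from small weights, multiply them approximately across the $d$ coordinates, and control the errors that all the cells contribute to the sum. In \citet{ding2019}, the last task requires a count of overlapping supports and a multiplier that vanishes exactly on the axes. Here inequality (\ref{eq:envelope}) replaces all of these steps, and it does so equally for unquantized networks. The numeral system of radix $t^{1/(\lambda-1)}$, the rounding by derivative order and the divisibility condition on the grid size are not needed for Theorem~\ref{T1} either. What remains in common is Taylor's theorem, the squaring iteration and binary expansion.

\textbf{Comparison with the Lower Bound:}
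The memory size in Theorem~\ref{T3} has optimal order, by the counting argument of \citet{kt1959}. Fix a nonzero smooth $\varphi\in\F$ with compact support in $(0,1)^d$. The $2^{N^d}$ functions $N^{-n}\sum_{m\in\{0,\dots,N-1\}^d}\pm\varphi(Nx-m)$ belong to $\F$, and any two are at distance $2N^{-n}\|\varphi\|_\infty$. For small $\epsilon$, this exceeds $2\epsilon$ for some $N=\Omega(\epsilon^{-1/n})$. A fixed structure with $W$ weights from a fixed set of $\lambda$ values computes at most $\lambda^W$ functions, so it needs $W\log\lambda=\Omega(\epsilon^{-d/n})$. In this setting, a bit-width of one is therefore optimal up to a factor depending on $d$ and $n$.

\textbf{Future Work:}
We have not optimized the dependence on $d$ and $n$. Deciding whether a larger bit-width saves memory in high dimension would require sharp control of these constants.

\appendix
\section{Proofs}

\subsection{The proof of Theorem~\ref{T2}}
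\label{app:linear}

\begin{proof}
Put $\theta=\lceil\lambda/2\rceil/\lambda\in[\frac12,\frac23]$. The values $-1$, $\theta$ and $1-\theta$ are all allowed. Take a network with weights $\pm\frac12$, depth $L$ and $W$ weights, whose output $F$ is within $\epsilon/2$ of $f$. In particular, $|F|\le2$. We convert it in three steps.

First, multiply the values in layer $\ell$ by $2^\ell$. Since $\sigma$ is positively homogeneous, the connection weights become $\pm1$, the biases of layer $\ell$ become $\pm2^{\ell-1}$, and the output becomes $u=2^LF$. Add two units of value $2^{\ell-1}$ to each hidden layer $\ell$. For $\ell=1$ they have bias $1$, and afterwards each is the sum of the previous two. Connections of weight $\pm1$ from these units replace the biases of layer $\ell+1$.

Second, undo the scaling. Since $\theta\ge\frac12$, the greedy choice of digits $b_i\in\{0,1\}$ gives $0\le2^{-L}-\sum_{i=0}^mb_i\theta^i\le\theta^m$, by induction on $m$. For each of $v=\sigma(u)$ and $v=\sigma(-u)$, start from $z=0$ and compute $z\leftarrow\theta z+b_iv$ for $i=m,\dots,0$, carrying $v$ along. These values are nonnegative, so $\sigma$ leaves them unchanged. The difference of the two results is within $2^{L+1}\theta^m$ of $F$, which is at most $\epsilon/2$ for some $m=\bigO(L+\log(1/\epsilon))$. All weights now lie in $\{0,\pm1,\theta\}$.

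Third, replace each connection by four parallel paths of length two, each through a new hidden unit. Every input and hidden unit has a value $v\ge0$, so a path with weights $(a,b)$ contributes $\sigma(a)bv$. The paths $(\theta,b)$ and $(1-\theta,b)$ together contribute $bv$, and the path $(-1,-1)$ contributes $0$. Four paths with allowed weights therefore realize each of $0$, $-1$, $\theta$ and $1=\theta+(1-\theta)$. A bias is treated in the same way, with $a$ as the bias of the new unit.

The final network has depth $\bigO(L+m)$ and $\bigO(W+L+m)$ weights. Its structure is independent of $f$ if the original structure is. Applying this to the network of Theorem~\ref{T1} proves the claim.
\end{proof}

\subsection{The proof of Theorem~\ref{T3}}
\label{app:multi}

\begin{proof}
By the conversion in Appendix~\ref{app:linear}, it suffices to treat the weights $\pm\frac12$. Let $\rho(z)=\sum_{|\alpha|\le n}|z^\alpha|$. For a dyadic cube $Q=y+2^{-j}[0,1]^d\subseteq[0,1]^d$ of level $j$, put
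\[
z_Q=2^j(x-y),\qquad
p_Q(z)=\sum_{|\alpha|<n}\Big\lfloor2^{j(n-|\alpha|)}\frac{D^\alpha f(y)}{\alpha!}\Big\rfloor z^\alpha .
\]
Multiplying (\ref{eq:taylor}) by $2^{jn}$ and allowing for the rounding gives
\begin{equation}
\label{eq:scaled}
|2^{jn}f(x)-p_Q(z_Q)|\le\rho(z_Q)\qquad\text{for all }x\in[0,1]^d.
\end{equation}
The right side is at most $M$ when $x\in Q$. As in (\ref{eq:envelope}), it follows for every $J\ge1$ that
\begin{equation}
\label{eq:envelope2}
0\le f(x)-2^{-Jn}\max_{Q\text{ of level }J}\big(p_Q(z_Q)-\rho(z_Q)\big)\le2M2^{-Jn}.
\end{equation}

Let $Q'$ be a child of $Q$, so that $z_{Q'}=2z_Q-e$ for some $e\in\{0,1\}^d$. The polynomial $p_{Q'}(2z-e)-2^np_Q(z)$ has integer coefficients and degree less than $n$. By (\ref{eq:scaled}) for $Q$ and $Q'$, its absolute value is at most $(1+2^n)M$ on the cube $\frac12(e+[0,1]^d)$. There are only $2^d$ such cubes, and all norms on a finite-dimensional space are equivalent, so its coefficients are $\bigO(1)$. The polynomials $(2z-e)^\alpha$ with $|\alpha|\le n$ also have bounded integer coefficients. Hence the vectors
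\[
V_Q=\big(p_Q(z_Q),\ (z_Q^\alpha)_{|\alpha|\le n}\big)\in\mathbb{R}^{M+1}
\]
satisfy $V_{Q'}=A_{Q'}V_Q$, where the matrix $A_{Q'}$ does not depend on $x$ and has integer entries bounded by an integer $K=K(d,n)\ge1$.

For an integer $k$ with $|k|\le K$, we have $ku=(\pm u\pm\dots\pm u)/2$, with $2K$ terms of which $K+k$ carry a plus sign. So multiplication by $A_{Q'}$ is a routine of length $\bigO(1)$ that depends on $f$ and $Q'$ only through its signs.

For the root $Q=[0,1]^d$, we have $z_Q=x$, and $p_Q$ has coefficients in $\{0,\pm1\}$. By Proposition~\ref{P2}, a routine of length $\bigO(t)$ computes this $V_Q$ within $\bigO(4^{-t})$, and again only its signs depend on $f$. Apply the matrices down the tree of cubes to level $J$. Each level multiplies the largest coordinate error by at most $(M+1)K$. With $t=J\lceil\log((M+1)K)\rceil$, the errors at level $J$ are therefore $\bigO(1)$.

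Now form $p_Q(z_Q)-\rho(z_Q)$ from each computed vector of level $J$, take the maximum along a binary tree, and halve it $Jn$ times. By (\ref{eq:envelope2}), the result is within $\bigO(2^{-Jn})$ of $f$. The circuit has depth $\bigO(J)$ and $\bigO(J+\sum_{j\le J}2^{jd})=\bigO(2^{Jd})$ nodes. Choose the least $J$ for which the error bound is at most $\epsilon$, and apply Proposition~\ref{P1}.
\end{proof}

\end{document}
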